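# A PENALTY PROOF OF SECOND ORDER NECESSARY CONDITIONS FOR OPTIMAL CONTROL PROBLEMS WITH CONTROL AND INTEGRAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Kazemi-Dehkordi and Shin asserts that one multiplier satisfies the second order necessary condition on a whole set of critical variations, provided these obey a pairwise sign condition. The theorem is shown to be false as printed, because its sign condition omits two parts of the second variation. With those parts restored, its full conclusion is proved for a convex class of controls, finitely many integral constraints, and $C^2$ data with integrable bounds. No normality is assumed. The proof minimizes one penalty function over a box and uses no separation, fixed point or implicit function theorem. Under the same hypotheses, the multiplier can be chosen to serve the linear span of the set.

## 1. INTRODUCTION

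In [1], Kazemi-Dehkordi and Shin studied second order necessary conditions for control problems with integral equality and inequality constraints. Their main result, Theorem 4.1, provides a multiplier common to all members of a set $Y_{\alpha\beta}$ of critical variations. It is modeled on an abstract theorem of Warga [2], to whom the idea of such a set is due. (Our description of [2] follows [1].) In general the multiplier must be allowed to depend on the variation. See [3] for conditions of that type, and [4], [5] for counterexamples and for common multipliers under rank assumptions.

The proofs known to us of theorems of Warga's type are those of [1] and [2], and both combine separation of convex sets with a fixed point theorem. In [1], a separation lemma is applied to a convex hull of second variations. Its unwanted alternative is excluded by building perturbations with square-root weights, inverting a matrix, and solving the equality constraints by Brouwer's theorem.

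The purpose of this paper is to replace that argument by a single minimization. One qualification is necessary: **Theorem 4.1 of [1] is false as printed** (Example 4.1 below). Its pairwise condition leaves out the mixed state-control derivatives and the second derivatives of the dynamics. We impose the condition on the complete second variation, show that neither omitted part can be spared, and prove every conclusion of the theorem. This includes the printed statement whenever the omitted terms vanish. We regard the corrected statement as the control version of Warga's theorem and do not claim it as new.

Penalty proofs of multiplier rules go back to McShane [6]. See [7] for set constraints and [8] for second order conditions at abnormal points. Lowering the cost level so that the residual cannot vanish is familiar from proofs by Ekeland's principle, such as [9]. The step that we have not met elsewhere is to minimize over a box on which the coefficient of every critical variation is at least $\epsilon$. The *first* order conditions at the minimizer then give the *second* order inequalities for all these variations at once.

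Sections 2 and 3 describe the problem and the hypotheses. Section 4 contains the theorems and the counterexamples. Section 5 proves the standard differentiation formulas that we need. The penalty argument is in Section 6, and Section 7 gives closing remarks.

## 2. STATEMENT OF THE PROBLEM

Let $I:=[t_1,t_2]$, and let $X\subseteq R^n$ and $U\subseteq R^m$ be open. Write $\mathbf X$ for the set of absolutely continuous functions $I\to X$, and $\mathcal M(I,U)$ for the set of measurable functions $I\to U$. We are given a class of controls $\mathbf U\subseteq\mathcal M(I,U)$ and functions

$$f:I\times X\times U\to R^n,\qquad \Psi=(\phi_0,\phi,\psi):I\times X\times U\to R\times R^M\times R^N .$$

The problem is to minimize

$$\int_I\phi_0(t,x(t),u(t))\,dt \tag{1}$$

over the pairs $(x,u)\in\mathbf X\times\mathbf U$ satisfying

$$\dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\qquad x(t_1)=x_1, \tag{2}$$

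$$\int_I\phi(t,x(t),u(t))\,dt=0, \tag{3}$$

$$\int_I\psi_j(t,x(t),u(t))\,dt\le0,\qquad j=1,\dots,N. \tag{4}$$

## 3. NOTATION AND ASSUMPTIONS

Vectors in $R\times R^M\times R^N$ are written $\xi=(\xi_0,\xi_1,\xi_2)$. Norms are Euclidean, $T$ denotes transposition, and a superscript $+$ denotes the componentwise positive part. Subscripts $x$ and $u$ indicate partial derivatives, with second derivatives regarded as bilinear maps. Derivatives on the faces of a box are one-sided.

**Assumptions**

**A1.** $f$ and $\Psi$ are $C^2$ in $(x,u)$ for each $t$.

**A2.** $f$ and $\Psi$ are measurable in $t$ for each $(x,u)$.

**A3.** $f$, $\Psi$ and their first and second derivatives in $(x,u)$ are bounded on $I\times X\times U$ by an integrable function $\kappa(t)$.

**A4.** $\mathbf U$ is convex, as it is when $U$ is convex and $\mathbf U=\mathcal M(I,U)$.

These are the assumptions of [1], with A4 taken in the sense in which it is used there (see Remark 4.2).

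We fix a solution $(\bar x,\bar u)$ of (1)–(4). A bar over a function means evaluation along this pair. The set of active indices is $J_a:=\{j:\int_I\bar\psi_j\,dt=0\}$.

## 4. MAIN RESULTS

Let $\tilde U$ be any set of control variations with

$$0\in\tilde U\subseteq L_\infty(I,R^m)\cap(\mathbf U-\bar u).$$

Put $Ly:=\dot y-\bar f_xy$. For $v\in L_\infty(I,R^m)$, the state variation $y_v$ is the solution of

$$Ly_v=\bar f_uv,\qquad y_v(t_1)=0. \tag{5}$$

Since $v$ determines $y_v$, we write $v$ for the pair $(y_v,v)$ of [1]. For a function $g$ of $(t,x,u)$ set

$$\bar g''[v,w]:=\bar g_{xx}(y_v,y_w)+\bar g_{xu}(y_v,w)+\bar g_{xu}(y_w,v)+\bar g_{uu}(v,w),$$

and let $z_{vw}$ be the solution of

$$Lz_{vw}=\bar f''[v,w],\qquad z_{vw}(t_1)=0. \tag{6}$$

The first and second variations of $\int_I\Psi\,dt$ are the linear map $A$ and the symmetric bilinear map $B$ given by

$$Av:=\int_I\big(\bar\Psi_xy_v+\bar\Psi_uv\big)dt,\qquad B(v,w):=\int_I\big(\bar\Psi''[v,w]+\bar\Psi_xz_{vw}\big)dt. \tag{7}$$

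Define the convex cone

$$K:=\{\xi:\ \xi_0\le0,\ \ \xi_1=0,\ \ \xi_{2j}\le0\text{ for }j\in J_a\}.$$

We consider sets $Y\subseteq\tilde U$, finite or infinite, such that

$$(\alpha)\qquad Av\in K\quad\text{for all }v\in Y,$$

$$(\beta)\qquad B(v,w)\in K\quad\text{for all }v,w\in Y\text{ with }v\ne w.$$

The Hamiltonian is $H:=l^T\Psi+\lambda^Tf$.

**Theorem 4.1.** Let $(\bar x,\bar u)$ solve (1)–(4) under A1–A4, and let $Y\subseteq\tilde U$ satisfy $(\alpha)$ and $(\beta)$. Then there are $l\in R^{1+M+N}$ and an absolutely continuous $\lambda:I\to R^n$ such that

$$l\ne0,\qquad l_0\ge0,\qquad l_{2j}\ge0\ \text{ for all }j,\qquad l_{2j}=0\ \text{ for }j\notin J_a, \tag{8}$$

$$\lambda(t)^T=\int_t^{t_2}\big(l^T\bar\Psi_x+\lambda^T\bar f_x\big)d\tau, \tag{9}$$

$$\int_I\bar H_uw\,dt\ge0\quad\text{for all }w\in\tilde U, \tag{10}$$

and, for all $v\in Y$,

$$\int_I\big[\bar H_{xx}(y_v,y_v)+2\bar H_{xu}(y_v,v)+\bar H_{uu}(v,v)\big]dt\ge0. \tag{11}$$

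The choice $Y=\{v\}$ makes $(\beta)$ vacuous. It gives the second result of [1], in which the multiplier depends on the variation.

**Theorem 4.2.** Let $(\bar x,\bar u)$ solve (1)–(4) under A1–A4. For each $v\in\tilde U$ with $Av\in K$ there are $l$ and $\lambda$ satisfying (8)–(10), and (11) for this $v$.

Our argument also gives a conclusion stronger than the one stated in [1].

**Theorem 4.3.** Under the hypotheses of Theorem 4.1, $l$ and $\lambda$ can be chosen so that (8)–(10) hold and (11) holds for every $v$ in the linear span of $Y$.

**Remark 4.1.** Conclusions (8)–(11) are (11)–(16) of [1]. Condition $(\alpha)$ is (7) of [1], except that we ask nothing of the inactive constraints. The pairwise condition (8) of [1], which also covers the inactive constraints, is printed with

$$B^0(v,w):=\int_I\big[\bar\Psi_{xx}(y_v,y_w)+\bar\Psi_{uu}(v,w)\big]dt$$

in place of $B(v,w)$. Since $K+K\subseteq K$, Theorem 4.1 contains the printed statement whenever $B(v,w)-B^0(v,w)\in K$ for distinct $v,w\in Y$. This holds, for instance, if $f$ is affine in $(x,u)$ and $\bar\Psi_{xu}=0$.

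The definition of $Y_{\alpha\beta}$ in [1] may be read as requiring the pairwise condition within the set, or between each member and every other critical variation. We use the first requirement, which is weaker, so both readings are covered.

The next two examples refute the printed statement under either reading. They rest on a standard kind of finite-dimensional obstruction (compare [4, Example 3.1]). For $e=(e_1,e_2)\in R^2$ let

$$Q(e):=(-e_1^2-e_2^2,\ \ e_1^2-e_2^2,\ \ 2e_1e_2).$$

Then

$$l_0\ge0\ \text{ and }\ l^TQ(e)\ge0\text{ for all }|e|<1\qquad\text{imply}\qquad l=0. \tag{12}$$

Indeed, the hypothesis gives $-l_0+l_{11}\cos2\theta+l_{12}\sin2\theta\ge0$ for all $\theta$. This function has mean $-l_0\le0$, so it vanishes identically.

In both examples $I=[0,1]$, $M=2$, $N=0$, $x(0)=0$, $U$ is the open unit disc in $R^2$, and $\tilde U=\mathbf U$. The data are polynomials on bounded sets, and A1–A4 hold.

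**Example 4.1 (the mixed terms are needed).** Let $X=U$, $\mathbf U=\mathcal M(I,U)$, $f=u$ and $\Psi=Q'(x)u$. Then $\int_I\Psi\,dt=Q(x(1))$. The constraints force $x(1)=0$, so every admissible pair has cost zero and $(\bar x,\bar u)=(0,0)$ is optimal.

Here $A=0$, $B^0=0$ and $z_{vw}=0$, so all of $\tilde U$ satisfies the printed conditions. Equation (9) gives $\lambda=0$. For the constant variation $v=e$ we have $y_v=te$, and the left side of (11) is

$$\int_0^1 2\,l^TQ'(te)e\,dt=2\,l^TQ(e).$$

By (12), no common multiplier exists.

**Example 4.2 (the term $z_{vw}$ is needed).** Let $X$ be the open ball of radius 2 about $0$ in $R^3$, and let $\mathbf U$ consist of the constant controls. Take $f=Q(u)$ and $\Psi=x$. Then $\int_I\Psi\,dt=Q(u)/2$, so $(0,0)$ is the only admissible pair.

Here $A=0$ and all second derivatives of $\Psi$ vanish. Thus all of $\tilde U$ satisfies the printed conditions, even with the mixed terms restored. Equation (9) gives $\lambda=(1-t)l$, and for $v=e$ the left side of (11) is $l^TQ(e)$. Again (12) excludes a common multiplier.

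Both omissions can be traced in the proof in [1]. The expansion in its Lemma 5.2 loses the mixed terms between distinct variations. The functions $z_r$ of its Lemma 5.1 depend on the weights of the perturbation but are later treated as fixed.

**Remark 4.2.** Assumption A4 of [1] is worded as convexity of $U$, but the proof there needs convex combinations of controls to lie in $\mathbf U$. For an arbitrary subset $\mathbf U$, even (10) fails. To see this, take $M=N=0$, $f=0$, $\phi_0=u^2-u$, $U=(-2,2)$, $\mathbf U=\{0,1\}$, $\bar u=0$ and $w=1$.

**Remark 4.3.** Theorem 4.1 can reject a pair that Theorem 4.2 cannot. Delete the last constraint in Example 4.1. At $(0,0)$, every variation satisfies (8)–(11) with one of $l=(0,\pm1)$. However, the constant variations $(\frac12,0)$ and $(0,\frac12)$ form a set satisfying $(\alpha)$ and $(\beta)$. A common multiplier would need $-l_0\pm l_1\ge0$, which contradicts (8).

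## 5. PARAMETER DEPENDENCE OF SOLUTIONS OF DIFFERENTIAL EQUATIONS

The two lemmas of this section are classical and make no use of optimality. We include proofs so that the paper is self-contained.

**Lemma 5.1.** Let $h_1,\dots,h_q\in\tilde U$ and $u_c:=\bar u+\sum_ic_ih_i$. There is $r>0$ such that, for $c\in[0,r]^q$, the control $u_c$ lies in $\mathbf U$ and (2) has a corresponding solution $x_c\in\mathbf X$, with $x_c=\bar x$ at $c=0$. The map

$$F(c):=\int_I\Psi(t,x_c,u_c)\,dt$$

is $C^2$ on $[0,r]^q$, and

$$\partial_iF(0)=Ah_i,\qquad \partial_i\partial_jF(0)=B(h_i,h_j).$$

**Proof.** If $r\le1/q$, then $u_c$ is a convex combination of $\bar u$ and the $\bar u+h_i$, so $u_c\in\mathbf U$. Adjoin the running integral of $\Psi$ to the state. The enlarged state $\zeta$ satisfies

$$\dot\zeta=g(t,\zeta,c):=(f,\Psi)(t,x,u_c(t)),\qquad\zeta(t_1)=(x_1,0).$$

The function $g$ and its first two derivatives in $(\zeta,c)$ are bounded a.e. by a constant multiple of $\kappa$. Choose $\rho>0$ so that the tube $|x-\bar x(t)|\le\rho$ lies in $X$. By Gronwall's inequality, for small $r$ the solution $\zeta_c$ cannot reach the boundary of the tube. Hence it exists on all of $I$, and the same inequality shows that it is Lipschitz in $c$, uniformly in $t$.

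A difference quotient of $\zeta_c$ in $c_i$ solves a linear equation whose coefficients are averages of $g_\zeta$ and $g_{c_i}$ over a segment. These coefficients converge in $L_1$ by dominated convergence. By Gronwall's inequality, the solution of a linear initial value problem depends continuously, in the uniform norm, on its coefficients in $L_1$. Therefore $\partial_i\zeta_c$ exists as a uniform limit, is continuous in $c$, and solves

$$\frac d{dt}\partial_i\zeta=g_\zeta\,\partial_i\zeta+g_{c_i},\qquad\partial_i\zeta(t_1)=0.$$

The difference quotients of $\partial_i\zeta_c$ in $c_j$ again solve linear equations with coefficients converging in $L_1$, now by the bound on the second derivatives of $g$. So $\partial_j\partial_i\zeta_c$ exists, solves the twice differentiated equation, and is continuous in $c$.

At $c=0$, the $x$-components of the differentiated equations are (5) and (6). The remaining components, evaluated at $t_2$, give (7). ∎

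**Lemma 5.2.** For any $l$, let $\lambda$ be the solution of the linear equation (9). Then

$$l^TAw=\int_I\bar H_uw\,dt,\qquad l^TB(v,v)=\int_I\bar H''[v,v]\,dt .$$

**Proof.** Let $z$ be absolutely continuous with $z(t_1)=0$. By (9),

$$\frac d{dt}(\lambda^Tz)=\lambda^TLz-l^T\bar\Psi_xz .$$

Since $\lambda^Tz$ vanishes at both ends of $I$, we have $\int_Il^T\bar\Psi_xz\,dt=\int_I\lambda^TLz\,dt$. Use this in (7) with $z=y_w$ and with $z=z_{vv}$. ∎

## 6. COMPLETION OF PROOFS

Let $\Lambda$ be the compact set of unit vectors satisfying (8). By the definition of $K$,

$$l^T\xi\le0\qquad\text{for }l\in\Lambda,\ \xi\in K. \tag{13}$$

The following lemma is the only place where optimality is used. It does not require $(\beta)$.

**Lemma 6.1.** Let $v_1,\dots,v_k,w_1,\dots,w_p\in\tilde U$, with $Av_i\in K$ for all $i$, and let $\delta>0$. Then there are $l\in\Lambda$ and $a_1,\dots,a_k>0$ such that, for all $s$ and $i$,

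$$l^TAw_s\ge-2\delta,\qquad \sum_{j=1}^ka_j\,l^TB(v_i,v_j)\ge-3\delta a_i . \tag{14}$$

**Proof.** Let $F(a,b)$ be the map of Lemma 5.1 for the controls $\bar u+\sum a_iv_i+\sum b_sw_s$. For $0<\epsilon<r$ define the residual

$$G:=\Big(\big(F_0-F_0(0)+\epsilon^2\big)^+,\ F_1,\ F_2^+\Big).$$

It never vanishes, because a zero would give an admissible pair with cost below the minimum. Since $(\tau^+)^2$ has derivative $2\tau^+$, the function $|G|$ is $C^1$, with derivative $(G/|G|)^TF'$. Let $(a,b)$ minimize

$$P:=|G|+\delta\Big(\sum_ia_i^2+\sum_sb_s\Big)\qquad\text{over}\qquad[\epsilon,r]^k\times[0,r]^p, \tag{15}$$

and put $l:=G(a,b)/|G(a,b)|$. We show that $l$ and $a$ have the required properties when $\epsilon$ is small, $\delta$ being fixed.

At the corner $(\epsilon,\dots,\epsilon,0,\dots,0)$ we have $F=F(0)+\epsilon\sum_iAv_i+O(\epsilon^2)$. Since $\sum_iAv_i\in K$ and the inactive components of $F_2$ are negative near $0$, it follows that $P=O(\epsilon^2)$ there. The minimum is no larger, so

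$$\epsilon\le a_i=O(\epsilon),\qquad 0\le b_s=O(\epsilon^2). \tag{16}$$

Hence, for small $\epsilon$, the inactive components of $G(a,b)$ vanish, so that $l\in\Lambda$. Also, every coordinate of $(a,b)$ is less than $r$ and can be increased. All partial derivatives of $P$ at $(a,b)$ are therefore nonnegative. Expanding $F'$ about $0$ and using (16), we obtain

$$-\delta\le l^T\partial_{b_s}F(a,b)=l^TAw_s+O(\epsilon),$$

$$-2\delta a_i\le l^T\partial_{a_i}F(a,b)=l^TAv_i+\sum_ja_j\,l^TB(v_i,v_j)+o(\epsilon).$$

By (13), $l^TAv_i\le0$. For small $\epsilon$, the first remainder is at most $\delta$ and the second is at most $\delta\epsilon\le\delta a_i$. This proves (14). ∎

**Proof of Theorem 4.1.** By Lemma 5.2, it suffices to find $l\in\Lambda$ such that

$$l^TAw\ge0\quad(w\in\tilde U),\qquad l^TB(v,v)\ge0\quad(v\in Y). \tag{17}$$

Each inequality defines a closed subset of the compact set $\Lambda$. By the finite intersection property, we need only satisfy finitely many of them, say those for $w_1,\dots,w_p$ and for distinct $v_1,\dots,v_k$.

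Apply Lemma 6.1. By $(\beta)$ and (13), the terms with $j\ne i$ in (14) are nonpositive. Dropping them and dividing by $a_i$ gives

$$l^TAw_s\ge-2\delta,\qquad l^TB(v_i,v_i)\ge-3\delta\qquad\text{for all }s,i.$$

Any cluster point of these vectors $l\in\Lambda$ as $\delta\to0$ satisfies the chosen inequalities. This proves Theorem 4.1, and with it Theorem 4.2. ∎

**Proof of Theorem 4.3.** Finitely many elements of the span of $Y$ lie in the span of some distinct $v_1,\dots,v_k\in Y$. Given these and $w_1,\dots,w_p\in\tilde U$, take $l$ and $a$ from Lemma 6.1. Put $m_{ij}:=l^TB(v_i,v_j)$, so that $m_{ij}=m_{ji}\le0$ for $i\ne j$. For $c\in R^k$ and $v=\sum_ic_iv_i$, (14) gives

$$l^TB(v,v)=\sum_i\frac{c_i^2}{a_i}\sum_jm_{ij}a_j-\sum_{i<j}m_{ij}a_ia_j\Big(\frac{c_i}{a_i}-\frac{c_j}{a_j}\Big)^2\ge-3\delta|c|^2 .$$

Let $\delta\to0$ and use the finite intersection property as before. This yields (17) with $Y$ replaced by its span. ∎

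**Remark 6.1.** The last display is the classical argument that a symmetric matrix with nonpositive off-diagonal entries is positive semidefinite if it maps some positive vector to a nonnegative one; see [10, Chapter 6] for this class of matrices. The same sign pattern is used in [11] to obtain multipliers for systems of quadratic inequalities.

## 7. CONCLUSION

Once its pairwise condition is imposed on the complete second variation, the main theorem of [1] follows from the minimization (15), Taylor's formula and compactness. The constraints never have to be solved, because the multiplier is the direction of a residual that cannot vanish. The lower bound $a_i\ge\epsilon$ and the quadratic penalty keep the coefficients of the critical variations comparable, so each of these variations contributes its own second order inequality. The linear penalty keeps the remaining coefficients too small to interfere. The argument uses the finiteness of the number of integral constraints, and we make no claim about the infinite-dimensional inclusions treated in [2].
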